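# BORDER RANK OF TENSORS OF ℓ-OUT-OF-k FUNCTIONS: A PROOF BY A SINGLE PRODUCT

Claude

*Autonomous unpublished manuscript*

Tables of ℓ-out-of-k functions occur in Bayesian networks whenever a sum of binary variables is observed. Vomlel proved that such a table, regarded as a real tensor, has border rank at most $\min\{\ell+1,k-\ell+1\}$. We give a simpler proof for all $0\le\ell\le k$, with real symmetric summands as in the original. The entries of the approximating tensor are written as one product. Convergence is read off its factors, and the rank bound off its degree. The proof uses no linear system, derivative, summation identity or complex number. The same formula gives an entrywise error bound independent of $k$ and $\ell$, which remains valid under independent, identical noise on the inputs.

*Keywords:* Bayesian networks, tensor rank, symmetric rank, border rank

*Classification:* 15A69, 68T37

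## 1. INTRODUCTION

Inference in a Bayesian network can become much cheaper when a large conditional probability table is replaced by a short sum of rank-one tensors [7]. A basic example is the observation that exactly $\ell$ of $k$ binary parents are in state one. Vomlel [8, Theorem 4.3] showed that $\min\{\ell+1,k-\ell+1\}$ real summands suffice to approximate the resulting table to any precision. Approximations of this length were applied to inference in [8] and [9].

The proof in [8] obtains the coefficients of the sum from a Vandermonde system. The same tensors are studied elsewhere as binary monomials and as Dicke states, and over the complex numbers the bound is known to hold with equality [4, 10]. The shortest proofs we know are the two given by Vrana and Christandl [10, Section IV]. One averages over roots of unity and so has complex summands. The other, which they derive from work of Yu, Guo and Duan [11], approximates a higher derivative by finite differences and also works over the reals. An analogous derivative argument appears in recent work on coherent states [5].

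Each of these three constructions starts from a sum of rank-one tensors and needs an auxiliary fact to show that its unwanted entries cancel. We start from the entries, and write them as a product that visibly vanishes where it should. The number of summands is then the degree of a polynomial, and their coefficients never have to be found. The theorem is Vomlel's and the product is classical (see Remark 3.5). Our contribution is the proof, which to our knowledge is new.

Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Sections 4 and 5, on which the proof does not depend, treat noisy inputs and the approximation error. Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $k\ge1$ and $0\le\ell\le k$ are integers, and a tensor is a mapping $\boldsymbol T:\{0,1\}^k\to\mathbb R$. The *weight* of an index $(i_1,\dots,i_k)$ is $s=i_1+\dots+i_k$.

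**Definition 2.1.** The tensor $\boldsymbol A(\ell,k)$ of the ℓ-out-of-k function has entry $1$ at the indices of weight $\ell$ and entry $0$ at all others.

For vectors $\boldsymbol v_1,\dots,\boldsymbol v_k\in\mathbb R^2$ with coordinates numbered $0$ and $1$, the tensor $\boldsymbol v_1\otimes\dots\otimes\boldsymbol v_k$ has entries $\boldsymbol v_1(i_1)\cdots\boldsymbol v_k(i_k)$. We write $\boldsymbol v^{\otimes k}$ if all the factors equal $\boldsymbol v$. In particular, $(1,\alpha)^{\otimes k}$ has entry $\alpha^s$ at every index of weight $s$.

**Definition 2.2.** The *rank* of $\boldsymbol T$ is the least $r$ such that $\boldsymbol T$ is a sum of $r$ tensors $\boldsymbol v_1\otimes\dots\otimes\boldsymbol v_k$. Its *symmetric rank* is the least $r$, if there is one, such that $\boldsymbol T$ is a real linear combination of $r$ tensors $\boldsymbol v^{\otimes k}$.

The rank never exceeds the symmetric rank.

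## 3. BORDER RANK OF THE ℓ-OUT-OF-k TENSORS

We first recall the notion of border rank [1].

**Definition 3.1** (Border rank). The *border rank* of $\boldsymbol T$ is the least $r$ such that $\boldsymbol T$ is a limit of tensors of rank at most $r$. The *symmetric border rank* is defined in the same way from the symmetric rank.

In [8] the approximating tensors are required to have rank exactly $r$. This gives the same minimum, because a sequence of bounded rank has a subsequence of constant rank.

**Example 3.2.** For $0<q<1$, the tensor

$$\frac1q\,(1,q)^{\otimes k}-\frac1q\,(1,q^2)^{\otimes k}$$

has entry $q^{s-1}(1-q^s)$ at weight $s$. The bracket vanishes for $s=0$. For $s\ge1$ it tends to $1$ as $q\to0$, while $q^{s-1}$ tends to $0$ unless $s=1$. So the tensor converges to $\boldsymbol A(1,k)$.

In the general case we use one bracket for each weight below $\ell$.

**Theorem 3.3** (Vomlel's upper bound). Over the real numbers, the symmetric border rank of $\boldsymbol A(\ell,k)$, and hence its border rank, is at most $\min\{\ell+1,k-\ell+1\}$.

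*Proof.* For $0<q<1$, let $\boldsymbol B(q)$ be the tensor whose entry at every index of weight $s$ is

$$b(s)\;=\;q^{\,s-\ell}\prod_{j=0}^{\ell-1}\bigl(1-q^{\,s-j}\bigr), \tag{1}$$

an empty product being $1$.

If $s<\ell$, the bracket with $j=s$ is zero. If $s\ge\ell$, every bracket tends to $1$ as $q\to0$, while $q^{s-\ell}$ equals $1$ for $s=\ell$ and tends to $0$ for $s>\ell$. Thus $\boldsymbol B(q)\to\boldsymbol A(\ell,k)$.

Expression (1) is the value at $x=q^s$ of the real polynomial $q^{-\ell}x\prod_{j=0}^{\ell-1}(1-q^{-j}x)$, which has the form $c_1x+\dots+c_{\ell+1}x^{\ell+1}$. Since $(q^s)^m$ is the entry of $(1,q^m)^{\otimes k}$ at weight $s$,

$$\boldsymbol B(q)=\sum_{m=1}^{\ell+1}c_m\,(1,q^m)^{\otimes k}. \tag{2}$$

This proves the bound $\ell+1$. Exchanging $0$ and $1$ in every coordinate preserves symmetric rank and limits, and turns $\boldsymbol A(k-\ell,k)$ into $\boldsymbol A(\ell,k)$. This gives the bound $k-\ell+1$. □

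**Remark 3.4** (Comparison with earlier proofs). The three constructions mentioned in the introduction use tensors of the form $q^{-\ell}\sum_{m=0}^{\ell}\beta_m(1,q\alpha_m)^{\otimes k}$, with $\alpha_m$ and $\beta_m$ fixed. Like the proof above, they compute entries, let $q\to0$, and use the exchange of $0$ and $1$. In addition, each must establish that

$$\sum_{m=0}^{\ell}\beta_m\alpha_m^s=\begin{cases}0&\text{for }0\le s<\ell,\\ 1&\text{for }s=\ell.\end{cases} \tag{3}$$

- **Vandermonde system [8].** The nodes $\alpha_m$ are distinct reals. System (3) is solvable because Vandermonde matrices are nonsingular.

- **Finite differences [10, (19)–(20)].** Here $\alpha_m=m$ and $\beta_m=(-1)^{\ell-m}\binom{\ell}{m}/\ell!$. Then (3) is Euler's identity for alternating binomial sums. Equivalently, the $\ell$th difference quotient of a polynomial tends to its $\ell$th derivative. This has to be quoted or proved separately.

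- **Roots of unity [10, (17)].** Here $\alpha_m=\omega^m$ and $\beta_m=\omega^{-m\ell}/(\ell+1)$, where $\omega$ is a primitive $(\ell+1)$th root of unity. Then (3) is the orthogonality of characters. For $\ell\ge2$ this does not by itself prove the real theorem. For instance, when $\ell=2$ and $k=4$ the three complex terms add up to $\boldsymbol A(2,4)$ itself. This is the tensor of the monomial $x^2y^2$, which needs four real symmetric terms [2].

The proof of Theorem 3.3 needs no auxiliary fact in place of (3). The cancellation comes from a single zero factor, and no normalizing constant is needed because all the brackets at $s=\ell$ tend to $1$. This is the sense in which the proof is simpler.

**Remark 3.5** (Origin of the product). Cancelling the leading powers of an expansion by a polynomial with roots in geometric progression is the mechanism of repeated Richardson extrapolation, which goes back to [6]. Formula (1) is also the value at $t=q$ of $(1-q)^\ell D_q^\ell\,t^s$, where

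$$D_qf(t)=\frac{f(t)-f(qt)}{(1-q)t}$$

is Jackson's $q$-derivative [3]. Up to a scalar, (2) is the tensor of [8] for the nodes $1,q,\dots,q^\ell$, although the convergence argument given there assumes that the nodes do not depend on $q$. The simplification comes from two choices. Geometric nodes make the entries factor, and taking their ratio to be the small parameter itself removes the normalization.

## 4. TENSORS WITH NOISY INPUTS

Let $\boldsymbol M$ be a nonnegative $2\times2$ matrix whose rows sum to one. We read $M_{i,j}$ as the probability that an input in state $i$ is received as $j$.

**Definition 4.1.** The *noisy version* $\boldsymbol T^{\boldsymbol M}$ of a tensor $\boldsymbol T$ has entries

$$\boldsymbol T^{\boldsymbol M}_{i_1,\dots,i_k}=\sum_{(j_1,\dots,j_k)\in\{0,1\}^k}\boldsymbol T_{j_1,\dots,j_k}\prod_{n=1}^kM_{i_n,j_n}. \tag{4}$$

The noisy ℓ-out-of-k tensors of [8] have the form $\boldsymbol A(\ell,k)^{\boldsymbol M}$. Their border rank is bounded in [8, Corollary 5.6] by means of a result of [7]. We include the short argument for completeness.

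**Corollary 4.2.** The symmetric border rank of $\boldsymbol A(\ell,k)^{\boldsymbol M}$ is at most $\min\{\ell+1,k-\ell+1\}$.

*Proof.* The map $\boldsymbol T\mapsto\boldsymbol T^{\boldsymbol M}$ is linear and sends $\boldsymbol v^{\otimes k}$ to $(\boldsymbol M\boldsymbol v)^{\otimes k}$. Therefore it preserves limits and does not increase symmetric rank. Now apply Theorem 3.3. □

## 5. ERROR OF THE APPROXIMATIONS

The product form also makes the error easy to estimate. Let $\|\cdot\|_\infty$ denote the largest absolute value of an entry.

**Proposition 5.1.** Let $0<q<1$, and let $\boldsymbol M$ be as in Section 4, the identity matrix included. There is a tensor $\boldsymbol C$ with entries in $[0,1]$ and symmetric rank at most $\min\{\ell+1,k-\ell+1\}$ such that

$$\bigl\|\boldsymbol C-\boldsymbol A(\ell,k)^{\boldsymbol M}\bigr\|_\infty\le\frac q{1-q}.$$

*Proof.* First let $\boldsymbol M$ be the identity. After exchanging $0$ and $1$ if necessary, we may assume $\ell\le k-\ell$. Take $\boldsymbol C=\boldsymbol B(q)$. By (1), we have $b(s)=0$ for $s<\ell$ and $0\le b(s)\le q$ for $s>\ell$. Moreover,

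$$1\;\ge\; b(\ell)=\prod_{m=1}^{\ell}(1-q^m)\;\ge\;1-\sum_{m=1}^{\ell}q^m\;\ge\;1-\frac q{1-q}.$$

For general $\boldsymbol M$, take the noisy version of the tensor just constructed. Its symmetric rank is no larger, as in Corollary 4.2. By (4), each entry of $\boldsymbol T^{\boldsymbol M}$ is a convex combination of entries of $\boldsymbol T$. So the entries stay in $[0,1]$ and the error does not grow. □

**Remark 5.2.** This estimate concerns exact arithmetic. For $\ell\ge1$ the coefficient $c_1=q^{-\ell}$ in (2) is unbounded as $q\to0$, and we make no claim about floating-point stability.

## 6. CONCLUSIONS

We proved Vomlel's bound for all $\ell$ and $k$, with real symmetric summands, from the single formula (1). In factored form it shows the limit, and in expanded form it shows the number of summands. The resulting approximations have entries in $[0,1]$ and an entrywise error of at most $q/(1-q)$, whatever the number of parents. Their behavior in finite-precision inference remains to be tested.
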